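# Optimal sets of single facility location problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickel, Puerto and Rodríguez-Chía described the minimizers of a monotone norm of the distances to finitely many convex sets in a normed space. Their description uses linear functionals whose weighted sum is zero. We prove that it holds in every Hadamard (complete CAT(0)) space, with Lipschitz functions in place of linear ones and no loss in the constants. The space need not be smooth, locally compact or finite dimensional. The criterion may be any finite nondecreasing convex function, and the facilities may use different gauges, subject to axioms that also cover all normed spaces. The main tool is a sandwich theorem for finitely many convex Lipschitz functions.

We also prove converses. Among finite networks and complete Riemannian manifolds, only the Hadamard ones admit the description for all data. It holds on all closed convex subsets of a normed space of dimension at least three only if the norm comes from an inner product.

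**Keywords:** Location theory, convex analysis, Hadamard spaces, duality.

## 1 Introduction

A single facility location problem asks for a point $x$ minimizing a function $\Phi(d_1(x),\dots,d_M(x))$ of its distances to given demand sets $A_1,\dots,A_M$. For compact convex sets in a normed space and a monotone norm $\Phi$, the main theorem of Nickel, Puerto and Rodríguez-Chía [NPR00, Theorem 3.2] gives the whole optimal set in the form

$$M_\Phi(\mathcal A)=C_I(p)\cap D_I(\lambda),\qquad \sum_{i\in I}\lambda_ip_i=0 .$$

The $p_i$ are linear functionals of norm at most one. The set $C_I(p)$ is an intersection of cells, each depending on one facility, and $D_I(\lambda)$ is the set where the objective agrees with $\sum\lambda_id_i$. This extends the description of Durier and Michelot [DM85] for the Weber problem.

The theorem has since been extended to increasing convex criteria [NPR03] and treated by conjugate duality [BW03]. Jahn, Kupitz, Martini and Richter [JKMR15] studied the minsum problem with gauges. The most recent versions, by Hieu and Cuong [HC26a, HC26b], cover closed convex sets and minimal time functions in arbitrary normed spaces. All these results take place in a vector space.

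Is the linear structure needed? Location problems are also posed on tree networks [DFL76], on spaces of positive definite matrices and on spaces of phylogenetic trees [Bac14]. These are Hadamard spaces, and such a space may have no nonconstant affine function. The natural substitute for the dual ball is the set of 1-Lipschitz functions. The difficulty then lies in the identity $\sum\lambda_ip_i=0$, which must hold at every point of the space.

The closest work in this setting is that of Goodwin, Lewis, López-Acedo and Nicolae [GLLN24] on point facilities. They obtain weights $\lambda$ by Lagrangian duality, and they give tests for recognizing weighted means at points with a Euclidean tangent cone and in cubical complexes. Conjugacy theories on Hadamard spaces have been built on differences of squared distances [AA10] and on Busemann functions [Hir24].

If the tangent cone at an optimal point is Euclidean, multipliers can be obtained by composing linear functionals with the logarithm map. Mattingly, Miller and Tran [MMT23] iterate logarithm maps to pass from singular points of finite dimensional stratified spaces to Euclidean ones, and our reduction step is of the same kind. In general, however, no 1-Lipschitz map into a Hilbert space preserves both a barycenter and its distances to the data. The obstruction is the invariant of Izeki and Nayatani [IN05], which can be maximal [Kon12].

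Our aim is to prove the description in all Hadamard spaces. We perturb the weights, apply a logarithm map, and average over the perturbations. A concave potential shows that nothing is lost in this process, whatever the dimension. We work in a class of spaces that also contains all vector spaces with several norms. In vector spaces the statement was known, with linear multipliers; the contribution is the nonlinear case.

Section 2 collects the geometric tools. Section 3 proves the sandwich theorem (Theorem 3.1) and the characterization (Theorem 3.2). Section 4 treats the Weber and minimax problems, Section 5 proves the converses, and Section 6 contains final remarks.

## 2 Basic tools and definitions

We write $\rho$ for the metric of any space under discussion, and $[x,y]_t$, $0\le t\le1$, for the constant speed geodesic from $x$ to $y$. A geodesic space is CAT(0) if

$$\rho(w,[x,y]_t)^2\le(1-t)\rho(w,x)^2+t\rho(w,y)^2-t(1-t)\rho(x,y)^2 \tag{1}$$

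for all $w,x,y,t$. It is a *Hadamard space* if it is also complete. Convexity is understood along geodesics. We use the following standard facts.

**(F1)** The metric of a CAT(0) space is jointly convex. Let $g$ be convex and Lipschitz on a Hadamard space, and let $\tau>0$. Then $g+\rho(x,\cdot)^2/(2\tau)$ has a unique minimizer $J(x)$, and $J$ is 1-Lipschitz [Bac14, Section 2.2].

**(F2)** The Euclidean cone over a metric space $(\Sigma,\angle)$ of diameter at most $\pi$ consists of an apex $0$ and the points $ru$, with $r>0$ and $u\in\Sigma$. It carries

$$|ru|=r,\qquad\langle ru,sv\rangle=rs\cos\angle(u,v),\qquad\rho(x,y)^2=|x|^2+|y|^2-2\langle x,y\rangle .$$

It is CAT(0) if and only if $\Sigma$ is CAT(1). In that case any two rays from $0$ lie in a convex flat sector or form a line [BH99, I.5 and II.3.14]. We call a complete CAT(0) cone a *Hadamard cone*, allowing $\{0\}$.

**(F3)** Let $z$ be a point of a CAT(0) or CAT(1) space $X$. Give the germs of constant speed geodesics from $z$ the pseudometric $\lim_{t\downarrow0}\rho(c(t),c'(t))/t$. The completed metric quotient $T_zX$ is a Hadamard cone [BH99, II.3.19]. We denote the class of $c$ by $\dot c$.

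**(F4)** In a CAT(0) space let $\log_zx\in T_zX$ be the class of $t\mapsto[z,x]_t$. Then $\log_z$ is 1-Lipschitz, $|\log_zx|=\rho(z,x)$, and the first variation formula [BH99, II.3.6] holds:

$$\frac{d}{dt}\Big|_{0+}\tfrac12\rho([z,x]_t,y)^2=-\langle\log_zy,\log_zx\rangle .$$

We now specify the functions that replace the norms. Let $\mathcal M=\{1,\dots,M\}$.

**Definition 2.1** A *gauge* on a Hadamard space $Y$ is a function $\gamma:Y\times Y\to[0,\infty)$ such that:

- (G1) $\gamma(x,w)\le\gamma(x,y)+\gamma(y,w)$, and $\gamma\le L\rho$ for some constant $L$;
- (G2) $\gamma([x,x']_t,[y,y']_t)\le(1-t)\gamma(x,y)+t\gamma(x',y')$;
- (G3) for all $x,x',y$ there is $y'$ with $\rho(x',y')\le\rho(x,y)$ and $\gamma(y,y')\le\gamma(x,x')$.

A *location space* is a CAT(0) space $X$ with functions $\gamma_i:X\times X\to[0,\infty)$, $i\in\mathcal M$, such that every finite subset lies in a complete convex subset on which all the $\gamma_i$ are gauges.

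A function $f$ is *$\gamma$-Lipschitz* if $f(y)-f(x)\le\gamma(x,y)$ for all $x,y$.

**Example 2.1** The following are location spaces.

1. *Any Hadamard space*, with $\gamma_i=w_i\rho$ and $w_i>0$. For (G3), move from $y$ towards $x'$ by the distance $\min\{\rho(x,x'),\rho(y,x')\}$.
2. *Any real vector space*, with $\gamma_i(x,y)=N_i(y-x)$ for finite nonnegative sublinear functions $N_i$. Let $\rho$ come from any inner product, use the finite dimensional subspaces, and take $y'=y+x'-x$. This covers the distances of [NPR00] and the minimal time functions of [HC26b].
3. A finite product of Hadamard spaces, where each $\gamma_i$ is a monotone norm of the vector of coordinate distances. For (G3), apply item 1 in each factor.
4. The positive definite matrices with their affine invariant Riemannian metric, and $\gamma_i(x,y)=N_i(\log(x^{-1/2}yx^{-1/2}))$ for unitarily invariant norms $N_i$. These are jointly convex metrics [Bha03]. With $m=[x',y]_{1/2}$, the map $w\mapsto mw^{-1}m$ preserves $\rho$ and $\gamma_i$ and exchanges $x'$ with $y$. The image of $x$ serves as $y'$.

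We need a way to carry all gauges through tangent cones at once. A *homothety* of ratio $s\in(0,1]$ is a map $x\mapsto[w,x]_s$. For a finite sequence $H$ of homotheties, write $H$ also for their composition and $|H|$ for the product of their ratios. For a Lipschitz function $g$ on a CAT(0) space put

$$\omega_g(x,y)=\sup_H\frac{g(Hy)-g(Hx)}{|H|}\ \ge\ g(y)-g(x).$$

By (G2), a gauge satisfies $\gamma(Hx,Hy)\le|H|\gamma(x,y)$, and so does $\rho$. Hence

$$\omega_g\le\operatorname{Lip}(g)\,\rho,\qquad\text{and}\qquad\omega_g\le\gamma\ \text{ if $g$ is $\gamma$-Lipschitz.} \tag{2}$$

For $\xi$ in a Hadamard cone let $b_\xi=-\langle\xi,\cdot\rangle$. If $\xi\neq0$, then $b_\xi=|\xi|\lim_{s\to\infty}(\rho(\cdot,s\xi/|\xi|)-s)$. Thus $b_\xi$ is convex and $|\xi|$-Lipschitz. We say that $g$ has *descent vector* $\xi\in T_zX$ at $z$ if

$$\frac{d}{dt}\Big|_{0+}g([z,x]_t)=b_\xi(\log_zx)\qquad\text{for all }x\in X.$$

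**Lemma 2.1** *Let $g$ be a Lipschitz function on a CAT(0) space $X$, with descent vector $\xi$ at $z$. Then*

$$\omega_{b_\xi}(\log_zx,\log_zy)\le\omega_g(x,y)\qquad\text{for all }x,y\in X.$$

**Proof:** Say that a family of points $x_t$, defined for small $t>0$, has *velocity* $\zeta\in T_zX$ if $\rho(x_t,c(t))/t\to\rho(\zeta,\dot c)$ for every geodesic germ $c$ at $z$. A germ $c$ has velocity $\dot c$. If $x_t,y_t$ have velocities $\zeta,\eta$, then approximating $\zeta$ by classes of germs gives

$$\frac{\rho(x_t,y_t)}t\to\rho(\zeta,\eta),\qquad\frac{g(x_t)-g(z)}t\to b_\xi(\zeta). \tag{3}$$

Every $\zeta$ is a velocity. Indeed, take germs $c_k$ with $\rho(\dot c_k,\zeta)\le2^{-k}$. Choose $t_k\downarrow0$ so that $\rho(c_j(t),c_k(t))\le2^{2-j}t$ for $j\le k$ and $t\le t_k$. Then put $x_t=c_k(t)$ for $t_{k+1}<t\le t_k$.

If $x_t,y_t$ have velocities $\zeta,\eta$, then $[x_t,y_t]_s$ has velocity $[\zeta,\eta]_s$. To see this, take $w_t$ with the latter velocity. By (1) and (3), $\rho(w_t,[x_t,y_t]_s)=o(t)$.

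Now let $H$ be a sequence of homotheties of $T_zX$. Replace each center by a family with that velocity and keep the ratios. This gives sequences $H_t$ of homotheties of $X$. By the preceding paragraph, $H_t([z,x]_t)$ has velocity $H\log_zx$, and likewise for $y$. By (3),

$$\frac{b_\xi(H\log_zy)-b_\xi(H\log_zx)}{|H|}=\lim_{t\downarrow0}\frac{g(H_t[z,y]_t)-g(H_t[z,x]_t)}{t\,|H|}\le\omega_g(x,y).\qquad\square$$

The next lemma is the standard splitting of a cone along a ray, in the form that we need.

**Lemma 2.2** *Let $T$ be a Hadamard cone and $v\in T$ with $|v|=1$. There are a Hadamard cone $T'$, a map $x\mapsto x^\perp$ from $T$ to $T'$, and an identification $T_vT=\mathbb R\times T'$ under which $\log_vx=(\langle v,x\rangle-1,x^\perp)$. The map $\Pi x=(\langle v,x\rangle,x^\perp)$ is 1-Lipschitz, $|\Pi x|=|x|$, and $b_\xi$ has descent vector $\Pi\xi$ at $v$ for every $\xi\in T$.*

**Proof:** Let $T$ be the cone over $\Sigma$, and put $T'=T_v\Sigma$. For $x=ru$ and $\alpha=\angle(v,u)$, let $x^\perp$ be the vector of length $r\sin\alpha$ tangent to the geodesic from $v$ to $u$ in $\Sigma$. If this length is zero, or if $x=0$, put $x^\perp=0$. Then $|\Pi x|=|x|$.

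By plane trigonometry, for small $t$ we have $[v,x]_t=r_tu_t$ with $r_t=1+t(\langle v,x\rangle-1)+O(t^2)$. Here $u_t$ lies on that geodesic at distance $t|x^\perp|+O(t^2)$ from $v$, and $u_t=v$ if $x^\perp=0$. The identity

$$\rho(ru,r'u')^2=(r-r')^2+4rr'\sin^2(\angle(u,u')/2)$$

therefore gives $\rho(\log_vx,\log_vy)=\rho(\Pi x,\Pi y)$. In particular, $\Pi$ is 1-Lipschitz.

The isometric map $\log_vx\mapsto(\langle v,x\rangle-1,x^\perp)$ commutes with multiplication by $s\in[0,1]$. Its image contains a positive multiple of $(a,\dot c)$ for every $a\in\mathbb R$ and every geodesic germ $c$ of $\Sigma$ at $v$. So it extends to an isometry of the complete cones. On the product, $\langle(a,\zeta),(a',\zeta')\rangle=aa'+\langle\zeta,\zeta'\rangle$.

Finally, $2b_\xi=\rho(\cdot,\xi)^2-\rho(\cdot,0)^2-|\xi|^2$. By (F4), the derivative of $b_\xi$ in the direction $\log_vx=(a,\zeta)$ is

$$-(\langle v,\xi\rangle-1)a-\langle\xi^\perp,\zeta\rangle-a=-\langle\Pi\xi,(a,\zeta)\rangle.\qquad\square$$

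## 3 Characterization of the optimal set

Let $(X,\gamma_1,\dots,\gamma_M)$ be a location space and $\mathcal A=\{A_1,\dots,A_M\}$ a family of nonempty convex sets. The infimal distances

$$d_i(x)=\inf_{a\in A_i}\gamma_i(a,x)$$

are convex by (G2) and $\gamma_i$-Lipschitz by (G1). Write $d=(d_1,\dots,d_M)$. Let $\Phi:\mathbb R^M_+\to\mathbb R$ be convex and nondecreasing in each variable. We study

$$F^*=\inf_{x\in X}F(x),\qquad F(x)=\Phi(d(x)), \tag{$P_\Phi(\mathcal A)$}$$

and denote the optimal set, possibly empty, by $M_\Phi(\mathcal A)$.

Fix $x_0\in X$, and let $B_i^\circ$ be the set of $\gamma_i$-Lipschitz functions vanishing at $x_0$. Put

$$\sigma_i(p)=\sup_{a\in A_i}p(a),\qquad\Phi^*(\lambda)=\sup_{u\ge0}\,(\lambda\cdot u-\Phi(u)).$$

**Definition 3.1** Let $\lambda\in\mathbb R^M_+$ and $I=\{i:\lambda_i>0\}$, and let $p_i\in B_i^\circ$ for $i\in I$. The triple $(I,\lambda,p)$ is *admissible* if $\Phi^*(\lambda)$ and all $\sigma_i(p_i)$ are finite and

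$$\sum_{i\in I}\lambda_ip_i(x)=0\qquad\text{for every }x\in X.$$

Its *value* is $V=-\Phi^*(\lambda)-\sum_{i\in I}\lambda_i\sigma_i(p_i)$. Following [NPR00], we set

$$C_i(p_i)=\{x:d_i(x)=p_i(x)-\sigma_i(p_i)\},\qquad C_I(p)=\bigcap_{i\in I}C_i(p_i),$$

$$D_I(\lambda)=\{x:F(x)=\lambda\cdot d(x)-\Phi^*(\lambda)\}.$$

An empty intersection is $X$. The next two lemmas are proved as in the linear theory.

**Lemma 3.1** *For an admissible triple, $F\ge V$ on $X$, and equality holds exactly on $C_I(p)\cap D_I(\lambda)$.*

**Proof:** For $a\in A_i$ we have

$$p_i(x)-\sigma_i(p_i)\le p_i(x)-p_i(a)\le\gamma_i(a,x). \tag{4}$$

Thus $p_i-\sigma_i(p_i)\le d_i$. Together with $\sum\lambda_ip_i=0$, this gives

$$F(x)\ \ge\ \lambda\cdot d(x)-\Phi^*(\lambda)\ \ge\ V. \tag{5}$$

The first inequality is an equality exactly on $D_I(\lambda)$, and the second exactly on $C_I(p)$. $\square$

**Lemma 3.2** *For an admissible triple, $C_I(p)$ is convex, and each $d_i$ with $i\in I$ is affine along its geodesics. If $i\in I$ and the infimum defining $d_i$ is always attained, then*

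$$C_i(p_i)=\bigcup_{a\in A_i:\ p_i(a)=\sigma_i(p_i)}\{x:p_i(x)-p_i(a)=\gamma_i(a,x)\}.$$

**Proof:** If $C_I(p)$ is nonempty, then by (5) it is the set of minimizers of the convex function $\lambda\cdot d$. Convex functions with a constant sum on a geodesic are affine on it. The last assertion is the equality case of (4). $\square$

For linear $p_i$, this union is the sum of an exposed face of $A_i$ and a normal cone of the dual ball. So $C_I(p)$ is then a generalized elementary convex set of [NPR00].

It remains to find an admissible triple of value $F^*$. We first solve the corresponding problem on cones.

**Definition 3.2** For $\xi$ in a Hadamard cone $T$, let $K(\xi)$ be the set of functions $f:T\to\mathbb R$ with

$$f(0)=0,\qquad f\le b_\xi,\qquad f(y)-f(x)\le\omega_{b_\xi}(x,y)\quad\text{for all }x,y.$$

A family $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ in $T$ is *balanced* if $\sum b_{\xi_i}\ge0$ on $T$. The *defect* of any family is

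$$\Delta(\boldsymbol\xi)=\min\Big\{\operatorname{Lip}\Big(\sum f_i\Big):f_i\in K(\xi_i)\Big\}.$$

The set $K(\xi)$ is convex and contains $b_\xi$, and $K(\theta\xi)=\theta K(\xi)$ for $\theta>0$. By (2) its members are $|\xi|$-Lipschitz, so it is compact for pointwise convergence. Hence the minimum exists and $\Delta(\boldsymbol\xi)\le\sum|\xi_i|$.

**Lemma 3.3** *For every family $\boldsymbol\xi$ in a Hadamard cone $T$ there are $v\in T$ and a balanced family $\boldsymbol\eta$ in some Hadamard cone such that, with $c_i=\langle\xi_i,v\rangle$,*

$$\sum c_i\ge0,\qquad|\xi_i|^2=c_i^2+|\eta_i|^2,\qquad\Delta(\boldsymbol\xi)^2\le\Big(\sum c_i\Big)^2+\Delta(\boldsymbol\eta)^2 .$$

**Proof:** If $\boldsymbol\xi$ is balanced, take $v=0$ and $\boldsymbol\eta=\boldsymbol\xi$.

Otherwise the positively homogeneous function $B=\sum b_{\xi_i}$ takes a negative value. The minimizer of $B+\frac12|\cdot|^2$, which exists by (F1), then has the form $\beta v$ with $\beta>0$ and $|v|=1$. By homogeneity, $v$ minimizes $B+\frac\beta2|\cdot|^2$. Apply Lemma 2.2 and put $\eta_i=\xi_i^\perp$, so that $|\xi_i|^2=c_i^2+|\eta_i|^2$. Differentiation at $v$ gives

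$$\Big(\beta-\sum c_i\Big)a+\sum b_{\eta_i}(\zeta)\ge0$$

for $(a,\zeta)$ in the image of $\log_v$. By homogeneity and continuity this holds on all of $\mathbb R\times T'$. Thus $\sum c_i=\beta$ and $\boldsymbol\eta$ is balanced.

Take $f_i'\in K(\eta_i)$ attaining $\Delta(\boldsymbol\eta)$, and define

$$f_i(x)=-c_i\langle v,x\rangle+f_i'(x^\perp).$$

We check that $f_i\in K(\xi_i)$. Clearly $f_i(0)=0$. Since $\Pi$ is 1-Lipschitz and preserves norms, it does not decrease inner products. Hence $f_i(x)\le-\langle\Pi\xi_i,\Pi x\rangle\le b_{\xi_i}(x)$. Homotheties of $\mathbb R\times T'$ act on the two factors separately, so

$$\begin{aligned}f_i(y)-f_i(x)&\le-c_i(\langle v,y\rangle-\langle v,x\rangle)+\omega_{b_{\eta_i}}(x^\perp,y^\perp)\\&=\omega_{b_{\Pi\xi_i}}(\log_vx,\log_vy)\ \le\ \omega_{b_{\xi_i}}(x,y),\end{aligned}$$

where the last step is Lemma 2.1.

Finally, $\sum f_i$ is the composition of $\Pi$ with $(a,\zeta)\mapsto-\beta a+\sum f_i'(\zeta)$. By the Cauchy–Schwarz inequality, its Lipschitz constant is at most $(\beta^2+\Delta(\boldsymbol\eta)^2)^{1/2}$. $\square$

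The following proposition is the central step.

**Proposition 3.1** *For every balanced family $\xi_1,\dots,\xi_k$ in a Hadamard cone there are $f_i\in K(\xi_i)$ with $\sum f_i=0$.*

**Proof:** For $r\in\mathbb R^k_+$ put

$$\psi(r)=\Big(\sum\sqrt{r_i}\Big)^2=\sum r_i+\sum_{i\ne j}\sqrt{r_ir_j}.$$

Let $\kappa\in[0,1]$ be the least constant such that

$$\Delta(\boldsymbol\xi)\le\kappa\,\psi(|\xi_1|,\dots,|\xi_k|)$$

for all balanced families of $k$ vectors in all Hadamard cones. We must show that $\kappa=0$. Suppose that $\kappa>0$, put $\varepsilon=\kappa/2$, and let $\boldsymbol\xi$ be balanced.

*Step 1: perturbing the weights.* Fix $\theta\in\{1-\varepsilon,1+\varepsilon\}^k$. We show that $\theta\boldsymbol\xi=(\theta_i\xi_i)_i$ obeys the same bound, although it need not be balanced.

Apply Lemma 3.3 to $\theta\boldsymbol\xi$. Write $r_i=\theta_i|\xi_i|$ and $s_i=|\eta_i|$, so that $c_i^2=r_i^2-s_i^2$. Since $\boldsymbol\xi$ is balanced, $\sum c_i/\theta_i=\sum\langle\xi_i,v\rangle\le0$. Therefore

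$$0\le\sum c_i\le\sum(1-\theta_i^{-1})c_i\le\frac{\varepsilon}{1-\varepsilon}\sum|c_i|\le\kappa\sum|c_i| .$$

As $s_i\le r_i$, the Cauchy–Schwarz inequality and the expansion of $\psi$ give

$$\Big(\sum|c_i|\Big)^2\le\sum(r_i-s_i)\,\sum(r_i+s_i)\le(\psi(r)-\psi(s))(\psi(r)+\psi(s)).$$

Since $\boldsymbol\eta$ is balanced, $\Delta(\boldsymbol\eta)\le\kappa\psi(s)$. Lemma 3.3 now yields

$$\Delta(\theta\boldsymbol\xi)^2\le\kappa^2(\psi(r)^2-\psi(s)^2)+\kappa^2\psi(s)^2=\kappa^2\psi(r)^2. \tag{6}$$

*Step 2: averaging.* For each $\theta$ choose $f_i^\theta\in\theta_iK(\xi_i)$ attaining $\Delta(\theta\boldsymbol\xi)$. The average of $f_i^\theta$ over the $2^k$ choices of $\theta$ lies in $K(\xi_i)$, because this set is convex and $\theta_i$ has mean one. By (6),

$$\Delta(\boldsymbol\xi)\le\kappa\,(S+\mu^2Q),$$

where

$$S=\sum|\xi_i|,\qquad Q=\sum_{i\ne j}\sqrt{|\xi_i||\xi_j|},\qquad\mu=\frac{\sqrt{1-\varepsilon}+\sqrt{1+\varepsilon}}2<1.$$

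Evaluating the balance condition at $\xi_i$ gives $|\xi_i|\le\sum_{j\ne i}|\xi_j|$. Hence $\sqrt{|\xi_i|}\le\sum_{j\ne i}\sqrt{|\xi_j|}$, and so $S\le Q$. Consequently,

$$\Delta(\boldsymbol\xi)\le\kappa\,\frac{1+\mu^2}2\,(S+Q)=\kappa\,\frac{1+\mu^2}2\,\psi(|\xi_1|,\dots,|\xi_k|).$$

The number $\mu$ does not depend on $\boldsymbol\xi$, so this contradicts the minimality of $\kappa$. $\square$

**Theorem 3.1 (Sandwich theorem)** *Let $(X,\gamma_1,\dots,\gamma_M)$ be a location space. Let $g_i:X\to\mathbb R$ be convex and $\gamma_i$-Lipschitz, with $m=\inf_X\sum g_i>-\infty$. Then there are $\gamma_i$-Lipschitz functions $f_i\le g_i$ such that*

$$\sum_{i\in\mathcal M}f_i(x)=m\qquad\text{for every }x\in X.$$

**Proof:** In Steps 1 to 3 we assume that $X$ is a Hadamard space and that the $\gamma_i\le L\rho$ are gauges on it.

*Step 1: regularization.* For $0<\tau\le1$ consider the Moreau envelopes

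$$g_i^\tau(x)=\min_y\Big(g_i(y)+\frac{\rho(x,y)^2}{2\tau}\Big),$$

with minimizers $J_i(x)$. They are convex by (F1), and $g_i-\tau L^2/2\le g_i^\tau\le g_i$. They are also $\gamma_i$-Lipschitz. Indeed, apply (G3) to $x$, $x'$ and $y=J_i(x)$ to get

$$g_i^\tau(x')\le g_i(y')+\frac{\rho(x',y')^2}{2\tau}\le g_i^\tau(x)+\gamma_i(x,x').$$

At every $z$, the function $g_i^\tau$ has descent vector $\tau^{-1}\log_zJ_i(z)$. To see this, put $x_t=[z,x]_t$. By (F4),

$$\tau\,(g_i^\tau(x_t)-g_i^\tau(z))\le\tfrac12\rho(x_t,J_iz)^2-\tfrac12\rho(z,J_iz)^2=-t\langle\log_zJ_iz,\log_zx\rangle+o(t).$$

Since $\log_z$ is 1-Lipschitz and preserves distances from $z$, we also have

$$\tau\,(g_i^\tau(x_t)-g_i^\tau(z))\ge\tfrac12\rho(x_t,J_ix_t)^2-\tfrac12\rho(z,J_ix_t)^2\ge-t\langle\log_zJ_ix_t,\log_zx\rangle .$$

The claim follows from the continuity of $J_i$.

*Step 2: approximate multipliers.* Let $z$ minimize $\sum g_i^\tau+\frac\tau2\rho(\cdot,x_0)^2$. Put $\xi_0=\tau\log_zx_0$ and $\xi_i=\tau^{-1}\log_zJ_i(z)$. The directional derivatives at a minimizer are nonnegative, so by homogeneity and density $(\xi_0,\dots,\xi_M)$ is balanced in $T_zX$. Comparison of $z$ with $x_0$ gives

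$$\tfrac\tau2\rho(z,x_0)^2\le C:=\sum g_i(x_0)-m+ML^2/2,$$

and hence $|\xi_0|\le\sqrt{2C\tau}$.

Proposition 3.1 provides $\varphi_i\in K(\xi_i)$ with $\sum_{i=0}^M\varphi_i=0$. For $i\in\mathcal M$ define

$$f_i^\tau=g_i^\tau(z)+\varphi_i\circ\log_z .$$

By convexity of $g_i^\tau$,

$$f_i^\tau\le g_i^\tau(z)+b_{\xi_i}\circ\log_z\le g_i^\tau\le g_i.$$

By Lemma 2.1 and (2), $f_i^\tau(y)-f_i^\tau(x)\le\omega_{g_i^\tau}(x,y)\le\gamma_i(x,y)$. Moreover,

$$\sum_{i\in\mathcal M}f_i^\tau=\sum_{i\in\mathcal M}g_i^\tau(z)-\varphi_0\circ\log_z .$$

This sum is $\sqrt{2C\tau}$-Lipschitz. Its value at $x_0$ is at least $m-M\tau L^2/2$, because $\varphi_0(\log_zx_0)\le b_{\xi_0}(\log_zx_0)\le0$.

*Step 3: the limit.* The numbers $f_i^\tau(x_0)$ are bounded above and their sum is bounded below, so they are bounded. The functions $f_i^\tau$ are $L$-Lipschitz. By Tychonoff's theorem they have a pointwise cluster point $(f_i)$ as $\tau\downarrow0$. Each $f_i$ is $\gamma_i$-Lipschitz and at most $g_i$, and $\sum f_i$ is a constant not less than $m$. Since $\sum f_i\le\sum g_i$, the constant is $m$.

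*Step 4: general location spaces.* A finite set $Z\subset X$ lies in a subset $Y$ to which Steps 1 to 3 apply. They give functions on $Y$ with constant sum $\inf_Y\sum g_i\ge m$. Lowering $f_1$ by a constant makes the sum $m$, and then

$$f_i(x)\in\Big[m-\sum_{j\ne i}g_j(x),\ g_i(x)\Big]\qquad(x\in Z).$$

The product of these intervals over all $i\in\mathcal M$ and $x\in X$ is compact. Each required condition is closed and involves at most two points, so any finitely many conditions can be satisfied. Hence all of them can be satisfied. $\square$

We can now prove the main result.

**Theorem 3.2** *Let $(X,\gamma_1,\dots,\gamma_M)$ be a location space, for instance any Hadamard space with $\gamma_i=\rho$. Let the $A_i$ be nonempty and convex, and let $\Phi:\mathbb R^M_+\to\mathbb R$ be convex and nondecreasing.*

1. *There is an admissible triple $(I,\lambda,p)$ of value $F^*$, whether or not the infimum is attained. Every such triple satisfies*
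$$M_\Phi(\mathcal A)=C_I(p)\cap D_I(\lambda).$$
2. *If an admissible triple has $C_I(p)\cap D_I(\lambda)\ne\emptyset$, then its value is $F^*$ and the same equality holds.*

**Proof:** Everything except the existence of the triple follows from Lemma 3.1.

We obtain $\lambda$ by the usual perturbation argument, as in [GLLN24, Theorem 3.4]. Writing $u^+$ for the coordinatewise positive part, put

$$h(t)=\inf_{x\in X}\Phi((d(x)+t)^+),\qquad t\in\mathbb R^M.$$

This function is finite, convex and nondecreasing, and $h(0)=F^*$. So it has a subgradient $\lambda\ge0$ at $0$. For $x\in X$ and $u\ge0$, the choice $t=u-d(x)$ gives $\Phi(u)\ge F^*+\lambda\cdot(u-d(x))$. Hence $\Phi^*(\lambda)$ is finite and

$$m:=\inf_X\lambda\cdot d\ \ge\ F^*+\Phi^*(\lambda). \tag{7}$$

Let $I$ be the support of $\lambda$. If $I$ is empty, then $m=0$ and (7) gives $V\ge F^*$.

Otherwise apply Theorem 3.1 to the functions $\lambda_id_i$ on the location space $(X,(\lambda_i\gamma_i)_{i\in I})$. Put $p_i=(f_i-f_i(x_0))/\lambda_i$. Then $p_i\in B_i^\circ$ and $\sum\lambda_ip_i=0$. Since $f_i\le0$ on $A_i$, we have $\lambda_i\sigma_i(p_i)\le-f_i(x_0)$. The triple is therefore admissible, and

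$$V\ge-\Phi^*(\lambda)+\sum_{i\in I}f_i(x_0)=m-\Phi^*(\lambda)\ge F^*.$$

In both cases Lemma 3.1 gives $V\le F^*$. $\square$

**Remark 3.1** Let $\Phi$ be a monotone norm with dual norm $\Phi^\circ$. For $\lambda\ge0$, the value $\Phi^*(\lambda)$ is $0$ if $\Phi^\circ(\lambda)\le1$ and $+\infty$ otherwise. If $F^*>0$, a triple of value $F^*$ has $I\ne\emptyset$. It also has $\Phi^\circ(\lambda)=1$, since otherwise rescaling $\lambda$ would increase its value. These are the conditions of [NPR00, Theorem 3.2].

In the vector spaces of Example 2.1(2), the Hahn–Banach theorem gives Theorem 3.1 with affine $f_i$. The proof above then returns the linear multipliers of [NPR00].

The theorem also shows that a location problem in a Hadamard space is an exact restriction of one in a Banach space. Let $\mathcal F(X)$ be the Lipschitz-free space of $X$. This is the closed span of the evaluations $\delta(x)$ in the dual of the space of Lipschitz functions vanishing at $x_0$. The map $\delta$ is an isometric embedding.

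**Corollary 3.1** *Let $X$ be a Hadamard space with $\gamma_i=\rho$, and let $\mathcal A$ and $\Phi$ be as in Theorem 3.2. The problem in $\mathcal F(X)$ with criterion $\Phi$ and demand sets $\operatorname{co}\delta(A_i)$ has optimal value $F^*$. A point $x$ belongs to $M_\Phi(\mathcal A)$ if and only if $\delta(x)$ solves that problem.*

**Proof:** The distance from $\delta(x)$ to $\operatorname{co}\delta(A_i)$ is at most $d_i(x)$. Testing with the 1-Lipschitz function $d_i-d_i(x_0)$ shows equality. So the new objective extends $F$.

Take a triple of value $F^*$. The $p_i$ act on $\mathcal F(X)$ as linear functionals of norm at most one, with $\sum\lambda_ip_i=0$. The supremum of $p_i$ on $\operatorname{co}\delta(A_i)$ is $\sigma_i(p_i)$. By Lemma 3.1, the new objective is at least $F^*$ everywhere. $\square$

If only probability measures in $\mathcal F(X)$ are allowed as locations, this follows from Jensen's inequality for barycenters [Stu03]. The corollary also covers all signed combinations of points.

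## 4 Two classical problems

Throughout this section, $X$ is a location space, the $A_i$ are nonempty and convex, and $w_1,\dots,w_M$ are positive weights.

### 4.1 The Weber problem

**Corollary 4.1** *For $F=\sum w_id_i$,*

$$F^*=\max\Big\{-\sum w_i\sigma_i(p_i):\ p_i\in B_i^\circ,\ \sum w_ip_i=0\Big\}.$$

*For every maximizer $p$, the optimal set is $\bigcap_{i\in\mathcal M}C_i(p_i)$.*

**Proof:** Here $\Phi^*(w)=0$, so (7) holds with $\lambda=w$. Also $D_{\mathcal M}(w)=X$. The proof of Theorem 3.2 applies with this $\lambda$. $\square$

**Example 4.1** Let $Y$ consist of three rays glued at a point $o$, and let $X=Y\times\mathbb R$ with $\gamma_i=\rho$. Let $a_i$ be the point of ray $i$ at distance one from $o$. Take $A_i=\{a_i\}\times S_i$, where $S_1,S_2,S_3$ are compact intervals with a common point, and take unit weights.

Define $p_i(y,t)=-\rho(o,y)$ if $y$ is on ray $i$, and $p_i(y,t)=\frac12\rho(o,y)$ otherwise. These functions are 1-Lipschitz, their sum is zero, and $\sigma_i(p_i)=-1$. The cells are the rectangles $C_i(p_i)=[o,a_i]\times S_i$. They have a common point, so the optimal set is $\{o\}\times(S_1\cap S_2\cap S_3)$ and $F^*=3$.

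Affine multipliers cannot give this result. The three outward slopes of an affine function on $Y$ have pairwise sums zero, so they vanish. Affine functions on $X$ therefore depend only on $t$, and their dual value is at most $0$. Convex multipliers fail as well, since convex functions with zero sum are affine.

### 4.2 The minimax problem

**Corollary 4.2** *Let $F=\max_iw_id_i$ and suppose that $F^*>0$. There is an admissible triple with $\sum\lambda_i/w_i=1$ and $F^*=-\sum_{i\in I}\lambda_i\sigma_i(p_i)$. For every such triple the optimal set is*

$$C_I(p)\cap\{x:w_id_i(x)\ge w_jd_j(x)\ \text{ for all }i\in I,\ j\in\mathcal M\}.$$

**Proof:** Apply Theorem 3.2 and Remark 3.1 with $\Phi^\circ(\lambda)=\sum\lambda_i/w_i$. The number $\lambda\cdot d(x)$ is an average, with positive coefficients, of the $w_id_i(x)$ for $i\in I$. It equals $F(x)$ exactly when each of them does. $\square$

## 5 The role of curvature: three particular cases

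With $\gamma_i=\rho$, Definition 3.1 and Lemma 3.1 are valid in any metric space. We say that a space has *property (M)* if an admissible triple of value $F^*$ exists for every monotone norm $\Phi$ and every finite family of nonempty compact convex sets. When an optimal point exists, as it does in all the counterexamples below, a triple has value $F^*$ exactly when $M_\Phi(\mathcal A)=C_I(p)\cap D_I(\lambda)$.

In a network or a manifold, we call a set convex if any two of its points are joined by a unique shortest path and this path lies in the set. In a normed space, convexity has its usual meaning.

**Lemma 5.1** *Let $X$ be a finite connected network or a complete connected Riemannian manifold with property (M). Suppose that $x\ne y$ have a unique midpoint $m$. Then, for every nonempty compact convex set $A$,*

$$\rho(m,A)\le\tfrac12(\rho(x,A)+\rho(y,A)).$$

**Proof:** This is clear if $x,y\in A$. Otherwise take the demand sets $\{x\},\{y\},A$. The vector $u=\frac12(d(x)+d(y))$ has positive coordinates. Put $\Phi(t)=\max_i|t_i|/u_i$ and take a triple of value $F^*$. Averaging the second inequality of (5) at $x$ and $y$ gives

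$$F^*\le\lambda\cdot u-\Phi^*(\lambda)\le\Phi(u)=1.$$

An optimal point $z$ exists because closed balls are compact, and it satisfies $d(z)\le u$. The first two coordinates force $z=m$. The third is the assertion. $\square$

The first two parts of the next theorem reduce, through this lemma, to classical convexity arguments; compare [DFL76] and [Ped52]. In the third part all distance functions are convex, and the obstruction lies in the equation $\sum\lambda_ip_i=0$.

**Theorem 5.1**

1. *A finite connected network has property (M) if and only if it is a tree.*
2. *A complete connected Riemannian manifold has property (M) if and only if it is simply connected and has nonpositive sectional curvature.*
3. *Let $E$ be a real normed space of dimension at least three. All nonempty closed convex subsets of $E$ have property (M) if and only if the norm comes from an inner product.*

**Proof:** In each case sufficiency follows from Theorem 3.2. In part 3, the convex hulls of finite sets serve as the complete subsets of Definition 2.1. We prove necessity.

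*Part 1.* Suppose that the network has a cycle. A shortest cycle, say of length $\ell$, is isometrically embedded. Choose $m$ inside one of its edges, and let $a$ be the opposite point of the cycle. The two points at a small distance $\varepsilon$ from $m$ have unique midpoint $m$. Their distance from $a$ is $\ell/2-\varepsilon$, while $\rho(m,a)=\ell/2$. This contradicts Lemma 5.1.

*Part 2.* By Lemma 5.1, each function $\rho(\cdot,a)$ is locally midpoint convex along geodesics, hence convex. Along a unit speed geodesic from $a$ it equals $t$ for small $t$, so it is at least $t$ for all $t\geq0$. Thus there are no geodesic loops, and the manifold is simply connected.

Suppose that orthonormal vectors $e,n$ at a point $q$ span a plane of positive curvature. Put $\nu(r)=\exp_q(rn)$, let $e(r)$ be the parallel transport of $e$ along $\nu$, and let $\alpha(r,t)=\exp_{\nu(r)}(te(r))$. Let $A$ be a short segment of $\alpha(0,\cdot)$ centered at $q$. For small $s>0$ we have $\rho(\nu(s),A)=s$.

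Let $\ell(t)$ be the length of $\alpha(\cdot,t)$ on $[0,s]$. The variation formulas give

$$\ell(0)=s,\qquad\ell'(0)=0,\qquad\ell''(0)=-\int_0^s\sec(\nu'(r),e(r))\,dr<0,$$

where $\sec$ is the sectional curvature. So for small $t\ne0$ both points $\alpha(s,\pm t)$ are closer to $A$ than their midpoint $\nu(s)$. This contradicts Lemma 5.1.

*Part 3.* Suppose that the norm does not come from an inner product. By the parallelogram law we may pass to a subspace and assume $\dim E=3$. Kakutani's theorem [Kak39] states that such a space is Euclidean if every two dimensional subspace is the range of a linear projection of norm one. So some two dimensional subspace $W$ is not.

Fix $e\notin W$. The discs $\{v\in W:\|v-a\|\le\|e-a\|\}$, $a\in W$, have no common point. Indeed, a common point $v$ would give the projection $w+te\mapsto w+tv$ of norm one. By Helly's theorem, three of the discs have empty intersection. Let $a_i$ be their centers and $r_i=\|e-a_i\|$ their radii.

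The minimum of $\max_i\|v-a_i\|/r_i$ over $W$ exceeds one. The linear theorem [NPR00, Theorem 3.2] therefore gives $q_i\in W^*$ with

$$\sum q_i=0,\qquad\sum r_i\|q_i\|\le1,\qquad\sum q_i(a_i)<-1.$$

Discard the $q_i$ that vanish, and put $w_i=\|q_i\|$ and $n=-e$. By the usual Hahn–Banach step, $q_i$ has an extension $\tilde q_i\in E^*$ of norm $w_i$ with

$$\tilde q_i(n)=\sup_{v\in W}\,(q_i(v)-w_i\|v-n\|). \tag{8}$$

These extensions satisfy

$$\sum\tilde q_i(n)=\sum\tilde q_i(a_i-e)-\sum q_i(a_i)>0. \tag{9}$$

Let $X=W+[0,\infty)n$ and $x_0=0$. Choose unit vectors $u_i\in W$ with $q_i(u_i)=w_i$. Consider the Weber problem on $X$ with weights $w_i$ and the segments

$$A_i=\{a\in W:q_i(a)=-w_i,\ \|a+u_i\|\le2\}.$$

We have $w_id_i\ge w_i+\tilde q_i$ on $X$. Equality holds at each $v$ in the unit ball $B_W$ of $W$, as the point $v-(1+q_i(v)/w_i)u_i\in A_i$ shows. By (9), $\sum\tilde q_i\ge0$ on $X$, so every point of $B_W$ is optimal.

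Suppose that an admissible triple has value $F^*$. Then $B_W\subset C_I(p)\cap D_I(\lambda)$ by Lemma 3.1. Finiteness of $\Phi^*(\lambda)$ gives $\lambda\le w$ and $\Phi^*(\lambda)=0$. Since $0\in D_I(\lambda)$ and $d_i(0)=1$, we get $\lambda=w$. Hence $w_ip_i=w_i(d_i-1)=q_i$ on $B_W$.

For $v\in W$ and small $t>0$, the Lipschitz condition between $tv$ and $tn$ gives

$$w_ip_i(tn)\ge t\,(q_i(v)-w_i\|v-n\|).$$

By (8) and (9),

$$0=\liminf_{t\downarrow0}\frac1t\sum w_ip_i(tn)\ge\sum\tilde q_i(n)>0,$$

a contradiction. $\square$

**Remark 5.1** Let $1<r<\infty$ with $r\ne2$. The last construction gives a half-space of $\ell_r^3$ on which the description fails for a Weber problem. This space is complete and uniquely geodesic, and its metric is jointly convex. So the CAT(0) condition cannot be weakened to convexity of the metric.

With the Euclidean metric the same half-space is a Hadamard space, and the $\ell_r$ distance on it satisfies (G1) and (G2). So (G3) cannot be dropped either.

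## 6 Concluding remarks

The multipliers of Theorem 3.2 come from a compactness argument, and we give no algorithm for computing them. An efficient construction on finite CAT(0) complexes would be a counterpart of the planar algorithms in [NPR00].

We have treated one new facility. We do not know whether Corollary 3.1 extends to several interacting facilities. For point demands, this would follow if every Hadamard space were a 1-Lipschitz retract of its Lipschitz-free space.
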